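# Joint Data Association under Random Channel Swaps: A Polynomial-Time Filter for Two-State Targets and Lattice Hardness for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of sampling the joint posterior of target states and measurement-to-target associations. The association is a jump Markov process in which pairs of channels swap their targets, and each channel is observed in white noise. For independent two-state targets with common dynamics, the posterior can be sampled to mean total variation error $\varepsilon$ in time polynomial in the number of targets, the horizon, the rates, the signal-to-noise ratio and $1/\varepsilon$. For three states and time-varying swap rates, such a filter would solve worst-case lattice problems, even if it worked only on data generated by the model. A polynomial-time sampler is also obtained for independent targets with common Markov dynamics on finitely many sensor cells, provided each likelihood is log-concave in the number of targets in its cell. Adding any one positive likelihood that is not log-concave makes that problem NP-hard.

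## I. INTRODUCTION

A multiple target tracker must decide both where the targets are and which measurements they produced. Bayes' rule answers the two questions together, but as a sum over exponentially many association histories. Practical algorithms avoid this sum in one of two ways:

(i) They retain a short list of histories, as in multiple hypothesis tracking [14].

(ii) They propagate state estimates and association probabilities separately, as in joint probabilistic data association (JPDA) [4].

Yang, Huang and Mehta [17] gave the second approach a continuous-time nonlinear form; see also [18]. In their model the association is a jump Markov process. Its probabilities are obtained from a Wonham filter and enter the gain of a feedback particle filter. They work out the case of two targets. For $M$ targets the Wonham filter has $M!$ components, and states and associations are in general dependent given the data.

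The question addressed here is whether this exponential growth is unavoidable. For a single scan it is not: Oh, Russell and Sastry [12] gave a polynomial approximation scheme for the JPDA probabilities. Their multi-scan algorithm has no such guarantee. For indistinguishable Markov chains observed through noisy counts, the usual methods are convex relaxations and Markov chain sampling without mixing bounds; cf. [15].

In this paper we prove the following.

(i) When channels swap targets in pairs, the joint posterior can be sampled in polynomial time for two-state targets (Theorem 1).

(ii) With three states and time-varying rates, the same task is at least as hard as worst-case lattice problems (Theorem 2). The data here are drawn from the model, so the result applies to the records that a filter would typically see.

(iii) For independent targets moving among sensor cells, multi-scan association is polynomial when the likelihoods are log-concave in the cell counts (Theorem 3). No other positive likelihood can be added unless NP = RP (Theorem 4).

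The algorithm moves equally weighted particles without resampling, and tunes their dynamics by feedback from the population. Its analysis rests on a discrete version of the gain equation in [17]. It processes the whole record and its running time has high degree, so the results concern complexity rather than practical speed.

Several ingredients come from earlier work. States with one defect, with weights learned during annealing, are due to Jerrum, Sinclair and Vigoda [10]. The link between random swaps and stable polynomials is due to Borcea, Brändén and Liggett [5]. We use the Lorentzian polynomials of [6] and the exchange walk of [2]. The sampling theorem of [2] does not apply directly, because our posterior keeps only some of the coefficients of a Lorentzian polynomial. Sums of this kind were approximated within exponential factors, for stable polynomials, in [3], [16].

We also recall, but have not been able to check, a 2026 preprint [13] that counts common bases of two matroids by a transport argument on defect states based on Hessian signatures. We therefore claim no priority for the method of Lemmas 1 and 2, which are proved here in full for general Lorentzian weights. The claimed contribution is Theorems 1–4. The proof of Theorem 2 borrows two ideas: two-commodity flows encode linear equations [9], and shuffling can hide everything but a sum [8].

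Sec. II treats the swap model and Sec. III the cell model. Sec. IV describes the particle algorithm. All proofs appear in the Appendix.

## II. JOINT FILTERING WITH DATA ASSOCIATION UNCERTAINTY

### A. Problem statement and notation

There are $M$ targets and $M$ channels.

(i) The target states are $X_t=(X_t^1,\dots,X_t^M)$, each in a finite set $\mathsf S$.

(ii) The association $A_t$ is a permutation. Channel $m$ carries target $A_t(m)$.

(iii) The observations are $Z_t=(Z_t^1,\dots,Z_t^M)$, and $\mathcal Z_T=\sigma(Z_t:t\le T)$.

These processes obey the following models.

(i) The targets are independent continuous-time Markov chains with a common rate matrix, which may be zero. Their initial laws may differ.

(ii) Independently of $X$, channels $m$ and $m'$ swap their targets at a piecewise constant rate $c_{mm'}(t)\ge0$. The permutation $A_0$ is either the identity or uniform.

(iii) With standard Wiener processes $W^m$, independent of each other and of $(X,A)$,
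$$dZ_t^m=h\big(X_t^{A_t(m)}\big)\,dt+\sigma_W\,dW_t^m. \tag{1}$$

For $M=2$ and a constant rate, (ii) and (iii) are the association and observation models of [17, Sec. III]. Finite-state chains replace the diffusions used there.

All parameters are rational. The *size* of a model is the sum of its bit length, $M$, $T$, the largest rate, and $\max|h|/\sigma_W$. An *$\varepsilon$-filter* is a randomized algorithm that reads the model and finitely many rounded values of $Z$, and returns $(\hat X,\hat A)$ with
$$\mathsf E\,d_{TV}\Big(\mathrm{Law}(\hat X,\hat A\mid\mathcal Z_T),\ \mathrm{Law}(X_T,A_T\mid\mathcal Z_T)\Big)\le\varepsilon. \tag{2}$$
Equivalently, the laws of $(\hat X,\hat A,Z)$ and $(X_T,A_T,Z)$ are within $\varepsilon$ in total variation. Repeated runs estimate any association probability to additive accuracy.

### B. Two-state targets

**Theorem 1.** *For the models of Sec. II-A with $|\mathsf S|=2$, there is an $\varepsilon$-filter whose running time is polynomial in the size of the model and in $1/\varepsilon$.*

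No mixing, sparsity or large-noise condition is imposed. The proof appears in Appendix D.

**Example 1.** Let $n$ targets stay in state 1 and the rest in state 0, with $h(0)=0$. This describes $n$ targets of equal signal strength moving among $M$ channels, while the remaining channels carry clutter. Even without labels, the Wonham filter has $\binom Mn$ components. Theorem 1 samples it, with labels, at polynomial cost.

### C. Three-state targets

**Theorem 2.** *Consider the models with $\mathsf S=\{0,1,2\}$, $h(x)=x$, $\sigma_W=1$, constant and known target states, $A_0$ the identity, and swap rates that change at only two times. Suppose they admit a $\frac12$-filter with running time polynomial in the size. Then:*

*(i) There is a randomized algorithm, polynomial in $d,k,q$, with the following property. For every $H\in\mathbb Z_q^{d\times k}$, given $H$ and $Hx \bmod q$ with $x$ uniform in $\{0,1\}^k$, it finds a preimage in $\{0,1\}^k$ with probability at least $1/3$.*

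*(ii) The shortest independent vectors problem can be approximated within a polynomial factor, in every lattice, in randomized polynomial time.*

The proof appears in Appendix E. That (ii) is false is a standard assumption of lattice cryptography.

**Remark 1.** Since the states are known, the difficulty lies entirely in the association filter. The proof uses rates that depend on the pair and on time. The three-state problem with constant rates is not settled here.

## III. MULTIPLE TARGET TRACKING ON SENSOR CELLS

Large state spaces become tractable when the sensor resolves the state but not the identity of a target.

### A. Problem statement

(i) There are $n$ targets, $M$ cells and $T$ scans. The state of a target is its cell, and targets may share a cell.

(ii) The targets move independently, with arbitrary individual initial laws and common transition matrices $P_t$. Births and deaths can be represented by unobserved cells.

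(iii) If cell $m$ holds $k_{t,m}$ targets at scan $t$, the likelihood of the observed record is $\prod_{t,m}g_{t,m}(k_{t,m})$.

The input consists of the initial laws, the matrices $P_t$ and the tables $g_{t,m}(0),\dots,g_{t,m}(n)$, all rational. A nonnegative sequence $g$ is *log-concave* if its support is an interval and $g(k)^2\ge g(k-1)g(k+1)$.

### B. Log-concave sensors

**Theorem 3.** *Suppose every $g_{t,m}$ is log-concave and the record has positive marginal likelihood. Then the joint posterior of the $n$ labelled trajectories can be sampled to total variation error $\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.*

This holds for every such record. The next result shows that the hypothesis is sharp.

**Theorem 4.** *Fix a nonnegative rational sequence $g$ with $g(k)^2<g(k-1)g(k+1)$ for some $k\ge1$. If Theorem 3 remains true when $g$ is allowed in addition to the log-concave likelihoods, then NP = RP.*

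The proofs appear in Appendices D and F.

**Example 2.** Theorem 3 covers the following sensors.

(i) *Superposed signals.* Here $g(k)=\exp(-(z-hk)^2/2\sigma_W^2)$. This has the form $C a^k b^{k^2}$ with $b\le1$, so rounding $a$ and $b$ preserves log-concavity.

(ii) *Merged detections with false alarms.* Here $g(k)$ is $(1-p_F)(1-p_D)^k$ or one minus this quantity.

(iii) *Missed detections and Poisson clutter of mean $\lambda$.* If $z$ returns are counted, then
$$\sum_k g(k)\frac{t^k}{k!}=e^{(1-p_D)t-\lambda}\,\frac{(\lambda+p_Dt)^z}{z!}.$$
This is a limit of real-rooted polynomials, so Newton's inequalities give log-concavity.

**Remark 2.** A hidden state component within a cell, such as a velocity, is outside the scope of Theorem 3.

## IV. THE PARTICLE ALGORITHM

### A. Histories as coefficients of a polynomial

Both models will be represented by networks in which tokens pass along $N\ge2$ wires. Wire $i$ has two *ends*, $i^+$ and $i^-$. A history is encoded by selecting $i^+$ if the wire carries a token and $i^-$ otherwise. A weight $f(S)\ge0$ is assigned to every set $S$ of $N$ ends, and we put
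$$F(z)=\sum_S f(S)\prod_{e\in S}z_e.$$
For a family $\mathcal C$ of sets, $f(\mathcal C)$ denotes its total weight. Two kinds of families are needed.

(i) $\Omega_0$ consists of the *consistent* sets, which contain one end of every wire.

(ii) For $i\ne j$, $\Omega_{ij}$ consists of the sets with no end of $i$, both ends of $j$, and one end of every other wire. These are histories with a broken track.

Write $Q_\alpha=f(\Omega_\alpha)$ for each class $\alpha\in\{0\}\cup\{ij:i\neq j\}$. The posterior will be $\mu=f/Q_0$ on $\Omega_0$.

We use the following facts about Lorentzian polynomials, which are homogeneous with nonnegative coefficients [6, Secs. 2–3].

(L1) All such polynomials of degree at most one are Lorentzian. A multi-affine one of degree $d\ge2$ is Lorentzian if and only if its support is the set of bases of a matroid and every partial derivative of order $d-2$ has a Hessian with at most one positive eigenvalue.

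(L2) The class is closed under products, nonnegative linear substitutions, derivatives in nonnegative directions, and taking the multi-affine part.

**Theorem 5.** *Suppose $F$ is Lorentzian, has rational coefficients, and can be evaluated exactly at rational points in polynomial time. Suppose $Q_0>0$ and a bound $\Lambda\ge\log_2(F(\mathbf 1)/Q_0)$ is given. Then $\mu$ can be sampled to total variation error $\varepsilon$ in time polynomial in $N$, $\Lambda$, $1/\varepsilon$ and the description length of $F$.*

In the next two subsections, $F$ is Lorentzian and every $f(S)$ is positive. Appendix C removes the positivity assumption.

### B. The gain equation

The gain of the scalar feedback particle filter solves $-\partial_x(p\mathsf K)=\sigma_W^{-2}(h-\hat h)p$; see [17]. When $h$ is an indicator, the right side is a multiple of the difference of two conditional densities. We need the analogous equation on a hypercube.

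Let $J$ be a set of wires and $D$ a set of ends, with $|D|+|J|=N-1$. Let $u,v$ be distinct ends outside $D$. Assume that no member of $D\cup\{u,v\}$ belongs to a wire of $J$. For $\sigma\in\{\pm\}^J$ and $k\in J$, put
$$L_\sigma=D\cup\{l^{\sigma_l}:l\in J\},\qquad S_{\sigma,k}=L_\sigma\cup\{k^+,k^-\}.$$
As $\sigma$ varies, define the families
$$\mathcal C_u=\{L_\sigma+u\},\qquad \mathcal C_v=\{L_\sigma+v\},\qquad \mathcal C_k=\{S_{\sigma,k}\}.$$
Let $a_u=f(\mathcal C_u)$ and $a_v=f(\mathcal C_v)$. Let $b_k$ be the total weight of the distinct sets $L_\sigma-k^{\sigma_k}+u+v$.

**Lemma 1.** *There is a function $\mathsf K$ on $\bigcup_k\mathcal C_k$ such that, for every $\sigma$,*
$$\sum_{k\in J}\sigma_k\,f(S_{\sigma,k})\,\mathsf K(S_{\sigma,k})=\frac{f(L_\sigma+u)}{a_u}-\frac{f(L_\sigma+v)}{a_v}, \tag{3}$$
*and, for every $k\in J$,*
$$\sum_{S\in\mathcal C_k}f(S)\,\mathsf K(S)^2\le\frac{b_k}{a_ua_v}. \tag{4}$$

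The gain is used only in the analysis and is never computed.

### C. Particle dynamics

Given positive multipliers $w_\alpha$, let $\pi$ be the probability measure proportional to $w_\alpha f(S)$ on each $\Omega_\alpha$, and zero elsewhere. The multipliers are *balanced* if the numbers $w_\alpha Q_\alpha$ are within a factor 8 of each other. In that case
$$\pi(\Omega_\alpha)\ge\frac1{8N^2}\quad\text{for all }\alpha. \tag{5}$$

In one step, a particle at $S$ deletes a uniformly chosen end, leaving a set $L$. It then adds an end $e\notin L$ with probability proportional to $\pi(L+e)$. The kernel $P$ of this step has the form $R^*R$, where $R$ is conditional expectation given $L$. Hence $P$ is self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$. Put $\mathcal E(\varphi)=\langle\varphi,(I-P)\varphi\rangle_\pi$.

Let $\Pi\varphi$ equal $\varphi$ on $\Omega_0$, and equal the $f$-weighted mean of $\varphi$ on each $\Omega_{ij}$.

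**Lemma 2.** *If the multipliers are balanced, then $\mathrm{Var}_\pi(\Pi\varphi)\le256N^5\,\mathcal E(\varphi)$ for every $\varphi$.*

This is weaker than a spectral gap. It controls the two things the algorithm uses: the law of a consistent particle, and the class of an inconsistent one.

### D. Feedback from the population

Appendix C constructs positive Lorentzian weights $f^0\equiv1,f^1,\dots,f^{\bar a}$, ending close to $f$, such that
$$\max_S\frac{f^a(S)}{f^{a-1}(S)}\le2\min_S\frac{f^a(S)}{f^{a-1}(S)}. \tag{6}$$
The algorithm has integer parameters $b,t,R$. It starts with $w\equiv1$ and $\bar ab+1$ independent uniform consistent sets. At stage $a=1,\dots,\bar a$, it forms $P$ from $f^a$ and $w$ and does the following.

(i) It runs $b$ of the particles for $t$ steps, records the fraction $\hat\pi_\alpha$ in each class, and discards them.

(ii) It runs each other particle in rounds of $t$ steps, stopping after the first round that ends in $\Omega_0$. At most $R$ rounds are allowed.

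(iii) It replaces $w_\alpha$ by $w_\alpha/\hat\pi_\alpha$.

The last remaining particle is the output. If a particle exhausts its rounds or some $\hat\pi_\alpha$ vanishes, the output is arbitrary.

## APPENDIX

### A. Proof of Lemma 1

Identify each end with a coordinate vector, and write $[v_1\cdots v_N]=\partial_{v_1}\cdots\partial_{v_N}F$. Since $F$ is multi-affine, we may compute inside brackets as in a commutative algebra where $e^2=0$ for every end $e$. A set stands for the product of its members, so $[S]=f(S)$. Put $s_k=k^++k^-$.

Let $Y$ be a product of $N-2$ nonnegative vectors. By (L1) and (L2), the form $B(x,y)=[xyY]$ has at most one positive eigenvalue. Therefore
$$B(x,x)B(y,y)\le B(x,y)^2\quad\text{whenever }B(y,y)>0. \tag{7}$$

**Construction.** Number the wires of $J$ as $1,\dots,r$, and let $Y_k=s_{k+1}\cdots s_r$. For a sign string $\tau$, let $D_\tau=D\prod_{l\le|\tau|}l^{\tau_l}$. Start with the vector $\xi_\emptyset=u/a_u-v/a_v$. For $|\tau|=k-1$ define
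$$\omega_\tau=[D_\tau k^+k^-Y_k]>0,\qquad \kappa_\tau=\frac{[D_\tau\xi_\tau k^+Y_k]}{\omega_\tau},$$
$$\xi_{\tau+}=\xi_\tau-\kappa_\tau k^-,\qquad \xi_{\tau-}=\xi_\tau+\kappa_\tau k^+.$$
We claim that
$$[D_\tau\xi_\tau Y_{|\tau|}]=0. \tag{8}$$
For the empty string the left side is $1-1$. If (8) holds for $\tau$, then $[D_\tau\xi_\tau k^\pm Y_k]=\pm\kappa_\tau\omega_\tau$. This gives (8) for both $\tau+$ and $\tau-$.

Set $\mathsf K(S_{\sigma,k})=\kappa_{\sigma_1\cdots\sigma_{k-1}}$. For a full string $\sigma$,
$$\xi_\sigma=\xi_\emptyset-\sum_k\sigma_k\,\mathsf K(S_{\sigma,k})\,k^{-\sigma_k},$$
so (8) is exactly (3).

**Energy bound.** Let $|\tau|=k-1$ and $B(x,y)=[D_\tau xyY_k]$. Then $B(s_k,s_k)=2\omega_\tau>0$. By (8), the vector $x=\xi_\tau+\kappa_\tau(k^+-k^-)$ satisfies $B(x,s_k)=0$. Hence (7) gives
$$0\ge B(x,x)=[D_\tau\xi_\tau^2Y_k]+2\kappa_\tau^2\omega_\tau. \tag{9}$$
At each branching the cross terms cancel:
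$$k^+\xi_{\tau+}^2+k^-\xi_{\tau-}^2=s_k\,\xi_\tau^2.$$
Iterating this identity, and using $\xi_\emptyset^2=-2uv/(a_ua_v)$, we obtain
$$\sum_{|\tau|=k-1}[D_\tau\xi_\tau^2Y_k]=[D\,s_1\cdots s_{k-1}\,\xi_\emptyset^2\,Y_k]=-\frac{2b_k}{a_ua_v}.$$
The left side of (4) equals $\sum_{|\tau|=k-1}\kappa_\tau^2\omega_\tau$. Summing (9) proves (4). ∎

### B. Proof of Lemma 2

**Ratios of class weights.** Let $D$ select one end from each of some wires, and call the other wires *free*. For free $i,j$, let $Q_0^D$ and $Q_{ij}^D$ be the weights of the members of $\Omega_0$ and $\Omega_{ij}$ that contain $D$. Put $r_{ij}^D=Q_{ij}^D/Q_0^D$, and omit $D$ when it is empty. For distinct free wires,
$$r_{ik}^Dr_{ki}^D\le1,\qquad r_{ik}^Dr_{kj}^D\le r_{ij}^D. \tag{10}$$

For the first inequality, take $B(x,y)=[Dxy\prod s_l]$, with the product over free $l\ne i,k$. Then (7), applied to $s_i$ and $s_k$, gives $4Q_{ki}^DQ_{ik}^D\le(Q_0^D)^2$.

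For the second, use the same $B$, which contains the factor $s_j$. We have
$$B(s_k,s_k)=2Q_{ik}^D,\quad B(s_i,s_j)=2Q_{kj}^D,\quad B(s_j,s_k)=2Q_{ij}^D,\quad B(s_i,s_k)=Q_0^D.$$
The vector $x=s_i/Q_0^D+s_j/(2Q_{ij}^D)$ has $B(x,s_k)=2$ and $B(x,x)\ge2Q_{kj}^D/(Q_0^DQ_{ij}^D)$. Now (7) gives the claim.

By (10), the product of the $r^D$ around any cycle is at most one. It follows that, if there are free wires, one of them, $i$, satisfies
$$r_{ki}^D\,r_{ik}\le1\quad\text{for all free }k\ne i. \tag{11}$$
Indeed, suppose each $i$ had a violating $k(i)$. The map $i\mapsto k(i)$ has a cycle. Along it, the products of $r^D_{k(i)i}$ and of $r_{ik(i)}$ are both at most one, which is a contradiction.

**Comparison of two means.** Let $\bar\varphi(L)$ be the $\pi$-weighted mean of $\varphi$ over the sets $L+e$. Define
$$\ell(S)=\sum_{e\in S}\big(\varphi(S)-\bar\varphi(S-e)\big)^2,\qquad E(\mathcal C)=\sum_{S\in\mathcal C}f(S)\ell(S),\qquad \Delta=\sum_\alpha\frac{E(\Omega_\alpha)}{Q_\alpha}.$$
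Since $\mathsf E_\pi\ell=N\mathcal E(\varphi)$, (5) gives
$$\Delta\le8N^3\mathcal E(\varphi). \tag{12}$$

Consider families as in Lemma 1, all contained in the support of $\pi$. Let $\varphi_u,\varphi_v$ be the $f$-weighted means of $\varphi$ on $\mathcal C_u,\mathcal C_v$. Multiply (3) by $\bar\varphi(L_\sigma)$ and sum over $\sigma$. The left side becomes
$$\sum_k\sum_{S\in\mathcal C_k}f(S)\mathsf K(S)\big(\bar\varphi(S-k^-)-\bar\varphi(S-k^+)\big).$$
By (4), its $k$th term has absolute value at most $(2b_kE(\mathcal C_k)/a_ua_v)^{1/2}$. The right side differs from $\varphi_u-\varphi_v$ by at most $(E(\mathcal C_u)/a_u)^{1/2}+(E(\mathcal C_v)/a_v)^{1/2}$. There are at most $2N$ terms in all, so
$$(\varphi_u-\varphi_v)^2\le2N\Big[\frac{E(\mathcal C_u)}{a_u}+\frac{E(\mathcal C_v)}{a_v}+\frac2{a_ua_v}\sum_kb_kE(\mathcal C_k)\Big]. \tag{13}$$

**Variance on $\Omega_0$.** Reveal a consistent set one wire at a time. At the node $D$ of the resulting decision tree, reveal a wire $i$ satisfying (11). Take $u=i^+$, $v=i^-$, and let $J$ be the other free wires. Then $\mathcal C_k\subset\Omega_{ik}$ and
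$$\frac{b_k}{a_u+a_v}=r_{ki}^D\le\frac{Q_0}{Q_{ik}}.$$
The law of total variance and (13) give
$$Q_0\mathrm{Var}_\mu\varphi=\sum_{\text{nodes}}\frac{a_ua_v}{a_u+a_v}(\varphi_u-\varphi_v)^2\le2N\sum_{\text{nodes}}\Big[E(\mathcal C_u\cup\mathcal C_v)+2Q_0\sum_k\frac{E(\mathcal C_k)}{Q_{ik}}\Big].$$
Each consistent set occurs at $N$ nodes. A set in $\Omega_{ik}$ occurs at no more than one node: the nodes with which it agrees lie on a single branch, and that branch reveals wire $i$ only once. Hence
$$\mathrm{Var}_\mu\varphi\le2N^2\Delta. \tag{14}$$

**Means on the other classes.** Fix $i\ne j$. Choose an end $v$ of $i$ and an end $e$ of $j$ such that the consistent sets containing both have weight at least $Q_0/4$. Let $D=\{e\}$, let $u$ be the other end of $j$, and let $J$ be the remaining wires.

Then $\mathcal C_u=\Omega_{ij}$, $\mathcal C_k\subset\Omega_{ik}$ and $b_k\le Q_{kj}$. By (10), $b_k/(a_ua_v)\le4/Q_{ik}$. So (13) gives $(\varphi_u-\varphi_v)^2\le16N\Delta$. Also $(\varphi_v-\mathsf E_\mu\varphi)^2\le4\mathrm{Var}_\mu\varphi$, because $\mu(\mathcal C_v)\ge1/4$. With (14) and $N\geq 2$,
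$$(\varphi_u-\mathsf E_\mu\varphi)^2\le32N^2\Delta.$$
This bound and (14) show that $\mathsf E_\pi(\Pi\varphi-\mathsf E_\mu\varphi)^2\le32N^2\Delta$. The lemma follows from (12). ∎

### C. Proof of Theorem 5

**The sequence of weights.** For $\lambda>0$, substitute $z_e+\lambda\sum_{e'}z_{e'}$ for each $z_e$ in $F$, and take the multi-affine part. The result is Lorentzian by (L2). Its coefficients are
$$f_\lambda(S)=\sum_{k=0}^Nk!\,\lambda^k\,\theta_k(S),\qquad \theta_k(S)=\sum_{S'}f(S')\binom{|S\cap S'|}{N-k}.$$
Here $\theta_k(S)$ is the coefficient of $t^{N-k}$ in $F(\mathbf 1+t\mathbf 1_S)$, so it can be computed by interpolation. Moreover $\theta_0=f$, $\theta_N=F(\mathbf 1)$, and $0\le\theta_k\le\binom NkF(\mathbf 1)$. Consequently:

(i) Every $f_\lambda(S)$ is positive, and $f_2$ is constant up to a factor $e^{1/2}<2$.

(ii) Multiplying $\lambda$ by $1-1/(2N)$ multiplies each coefficient by a number in $[1/2,1]$.

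(iii) If $N\lambda\le1/2$, then $0\le f_\lambda-f\le2N\lambda F(\mathbf 1)$.

For $a\ge1$, let $f^a=f_\lambda$ with $\lambda=2(1-1/(2N))^{a-1}$. Then (6) holds. Let $\mu^a$ be the normalized restriction of $f^a$ to $\Omega_0$. By (iii), $d_{TV}(\mu^{\bar a},\mu)\le\varepsilon/2$ for some $\bar a=O(N(N+\Lambda+\log(1/\varepsilon)))$.

**One stage.** Suppose the multipliers are balanced for $f^a$ and the particles are independent with law $\mu^{a-1}$. By (5) and (6), this law has density at most $16N^2$ relative to $\pi$.

For any $0\le\rho\le16N^2$, the spectral theorem gives $\mathcal E(P^t\rho)\le\|\rho\|_2^2/t$. Lemma 2 then yields
$$\|\Pi P^t\rho-\mathsf E_\pi\rho\|_{L^1(\pi)}\le\delta:=256N^{9/2}t^{-1/2}. \tag{15}$$

Take $\delta\le1/(32N^2)$. By (5), (15) and Hoeffding's inequality, all ratios $\hat\pi_\alpha/\pi(\Omega_\alpha)$ lie in $[1/2,3/2]$, except with probability $2N^2e^{-b/(512N^4)}$. After the update, the numbers $w_\alpha Q_\alpha$ are within a factor 3 of each other. By (6), the new multipliers are balanced for $f^{a+1}$. The initial multipliers are balanced for $f^1$, because $Q_0=4Q_{ij}$ for $f^0$.

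Now consider a particle in step (ii) of the algorithm. Let $\rho_j$ be its sub-probability density on the event that it has not stopped after $j$ rounds, and let $m_j=\mathsf E_\pi\rho_j$. Then
$$\rho_{j+1}=1_{\Omega_0^c}P^t\rho_j\le16N^2.$$
By (15), the measure stopped in round $j+1$ is within $\delta$, in $L^1$, of $m_j\pi(\Omega_0)\mu^a$. Thus $m_R\le e^{-R/(8N^2)}+R\delta$, and the total stopped measure is within $R\delta$ of a multiple of $\mu^a$. The outcome, counting failure, is therefore within $e^{-R/(8N^2)}+2R\delta$ of $\mu^a$ in total variation.

**All stages.** Given the multipliers, the particles move independently. Couple the surviving particles at each stage with independent exact samples from $\mu^a$, independent of the discarded particles. The probability that any coupling or estimate fails is at most
$$\bar a\Big[2N^2e^{-b/(512N^4)}+(\bar ab+1)\big(e^{-R/(8N^2)}+2R\delta\big)\Big].$$
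Choosing $b$, then $R$, then $t$ polynomially large makes this less than $\varepsilon/4$. All numbers involved are rationals of polynomial bit length. The random choices can be made with fair bits at an additional error of $\varepsilon/4$. ∎

### D. Proofs of Theorems 1 and 3

**Networks.** A network consists of gates joined by directed wires, each carrying at most one token. A gate assigns a weight $W(I,O)$ to its sets $I,O$ of occupied input and output wires. Its polynomial is
$$\sum_{I,O}W(I,O)\prod_{\text{inputs }i\notin I}x_i\prod_{i\in O}y_i,\qquad x_i=z_{i^-},\quad y_i=z_{i^+}.$$
Let $F$ be the product of the gate polynomials. It is multi-affine, and the coefficient of a consistent set is the product of the gate weights of that configuration. We use four kinds of gate. Below, $e_k$ is the elementary symmetric polynomial.

(i) A *source* creates one token and sends it to one output. A *router* sends its input token, if present, to one output. Their polynomials are nonnegative linear forms.

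(ii) A *swap* exchanges its two inputs with probability $p$. Its polynomial is
$$x_1x_2+y_1y_2+(1-p)(x_2y_1+x_1y_2)+p(x_1y_1+x_2y_2).$$
The Hessian has eigenvalues $2,0,-2p,-2(1-p)$. The support is a uniform matroid if $0<p<1$. Otherwise the polynomial is a product of linear forms.

(iii) A single *sink* absorbs as many tokens as there are sources. Its polynomial is an $e_k(x)$, which satisfies (L1).

(iv) A *cell* has $d\ge n$ inputs, $n$ outputs and a log-concave sequence $g$. Its polynomial is
$$\sum_{k=0}^n\eta_k\,e_{d-k}(x)\,e_k(y),\qquad \eta_k=g(k)\Big/\binom nk.$$

To check (L1) for a cell, note that its support is a truncation of a direct sum of two uniform matroids. Differentiate in $j$ of the $y$'s and $d-2-j$ of the $x$'s. This leaves blocks of $j+2$ and $n-j$ variables. The Hessian is nonpositive on vectors with zero sum in each block, and these are orthogonal under it to the block-constant vectors. On the latter its matrix is
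$$\begin{pmatrix}(j+2)(j+1)\eta_j&(j+2)(n-j)\eta_{j+1}\\(j+2)(n-j)\eta_{j+1}&(n-j)(n-j-1)\eta_{j+2}\end{pmatrix},$$
where $\eta_k=0$ for $k>n$. If $n-j\le1$, the determinant is nonpositive. Otherwise it is a positive multiple of $g(j)g(j+2)-g(j+1)^2\le0$.

Thus every gate is Lorentzian, and so is $F$. The degrees add up to the number of wires. The polynomial $F$ can be evaluated in polynomial time. If $Q_0>0$, it is at least a product of positive gate weights, so $\Lambda$ can be taken polynomial. Theorem 5 therefore applies to every such network.

**Proof of Theorem 3.** Use one source per target, weighted by its initial law, and one cell gate per pair $(t,m)$. Each output of a cell gate enters a router. The router has weight one when empty, and otherwise sends its token to a cell of the next scan according to $P_t$. The outputs of the last scan enter the sink.

Augment the tracking model by assigning the $k$ targets in each cell to distinct outputs uniformly at random. Each assignment has probability $1/(k!\binom nk)$. Forgetting the labels sums over $k!$ bijections between occupied inputs and outputs, which gives the weight $\eta_k$. Hence $\mu$ is the posterior of the wire occupations.

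Given these occupations, the bijections are independent and uniform. Sample the occupations by Theorem 5, sample the bijections, and follow each token from its source. ∎

**Proof of Theorem 1.** Take $\mathsf S=\{0,1\}$, with transition rates $q_{01},q_{10}$. Because these rates are common to all targets, the process can be driven by independent Poisson clocks attached to the channels. Each pair of channels has a swap clock. Each channel has a clock of rate $q_{01}+q_{10}$, which resets its current target to state 1 with probability $q_{01}/(q_{01}+q_{10})$ and to state 0 otherwise. Let $\nu$ bound the total clock rate, and put $\zeta=\max|h|/\sigma_W$.

*Discretization.* Divide $[0,T]$ into intervals of length $\delta\le1/\nu$. In the discrete model, each clock rings at most once per interval, with probability equal to its integrated rate. Rings are applied in a fixed order at the start of the interval, and (1) is unchanged.

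The two models can be coupled so that, except with probability $2\nu^2T\delta$, they have the same rings and resets, with at most one ring per interval. On this event their final states agree. Their signals differ only during intervals with a ring, and in at most two channels. The conditional relative entropy of the observation laws is then at most $4\zeta^2\delta$ per ring.

By Pinsker's and Jensen's inequalities, the two laws of $(X_T,A_T,Z)$ are within
$$2\nu^2T\delta+\zeta\sqrt{2\nu T\delta}$$
in total variation. Choose an inverse polynomial $\delta$ that makes this at most $\varepsilon/4$. An $(\varepsilon/2)$-filter for the discrete model is then an $\varepsilon$-filter for the original one.

*The network.* Represent state 1 by a token. Each initial state is produced by a source, which sends its token to its channel or to the sink. Each swap clock, in each interval, is a swap gate. Each reset clock is a swap with an auxiliary wire, which is fed by a new source in the same way and then enters the sink. At time $T$ all channels enter the sink.

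A uniform $A_0$ is also produced by swap gates. Swap channels $j,j+1$ with probability $j/(j+1)$, for $j=1,\dots,M-1$ in turn. This puts a uniform target in channel $M$. Then repeat on the first $M-1$ channels.

An observed increment $\Delta Z$ has likelihood proportional to
$$\psi(x)=\exp\Big(\sigma_W^{-2}\big(h(x)\Delta Z-\tfrac12h(x)^2\delta\big)\Big).$$
It is inserted in its channel as the router $\psi(0)x+\psi(1)y$. Except with probability $\varepsilon/8$, all $|\Delta Z|/\sigma_W$ are polynomially bounded. Rounding the $\psi$'s to polynomially many bits then changes the posterior by at most $\varepsilon/8$. Apply Theorem 5 with error $\varepsilon/4$.

*The labels.* Given the wire occupations, a swap decision is determined if its two inputs differ. The other decisions are independent and keep their prior laws, since they affect neither occupations nor likelihoods. Sample them, and compose the swaps between channels to get $\hat A$. The final occupations then give $\hat X$. ∎

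### E. Proof of Theorem 2

Represent the entries of $H$ in $\{0,\dots,q-1\}$. Zero columns may be dropped.

**Pools and links.** The channels are partitioned into *pools*, one of which is called $o$. For a pool $v\ne o$, we record the change in its numbers of targets in each state. Let $\beta_v$ be the change that replaces a state-0 target by a state-1 target. Let $\gamma_v$ replace state 1 by state 2, and put $\alpha_v=\beta_v+\gamma_v$.

The $\beta_v,\gamma_v$ form a basis of a free abelian group $G$. Set $\alpha_o=\beta_o=\gamma_o=0$. The contents of $o$ are determined by those of the other pools.

A *link* with vector $\beta_v-\beta_u$ consists of a channel in $v$ that starts with a state-0 target and a channel in $u$ that starts with a state-1 target. Swapping them changes the counts by that vector. Links with vectors $\gamma_v-\gamma_u$ and $\alpha_v-\alpha_u$ use states $(1,2)$ and $(0,2)$. Every channel belongs to exactly one link. A *mask* is a bundle of $R$ links with the same vector.

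**Encoding $H$.** Create pools $r_1,\dots,r_d$, and let $\mathbf e_i$ be the unit vectors of $\mathbb Z^d$. A *chain* for $a=\mathbf e_{i_1}+\dots+\mathbf e_{i_L}$ has new pools $u_1,v_1,\dots,u_L,v_L$, with $v_0=o$. For each $t\le L$ it has four masks, with vectors
$$\beta_{u_t}-\beta_{r_{i_t}},\qquad \gamma_{u_t}-\gamma_{v_{t-1}},\qquad \alpha_{v_t}-\alpha_{u_t},\qquad -\beta_{v_t}.$$
The mask vectors of the chain sum to
$$\gamma_{v_L}-\sum_ia_i\beta_{r_i}. \tag{16}$$

For column $j$ of $H$, build a chain and add a single *secret link* with vector $\gamma^{(j)}=\gamma_{v_L}$. For each $q\mathbf e_i$, build a chain and add a mask with vector $-\gamma_{v_L}$. The mask vectors of this extended chain sum to $-q\beta_{r_i}$.

Let $x_j\in\{0,1\}$ indicate that secret link $j$ is swapped. Let $n_\iota$ be the number of swapped links in mask $\iota$, and let $\mathbf m_\iota$ be its vector. The total change of counts is
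$$y=\sum_jx_j\gamma^{(j)}+\sum_\iota n_\iota\mathbf m_\iota.$$

**The counts determine $Hx$.** Define a homomorphism $\chi:G\to\mathbb Z_q^d$ by $\chi(\beta_{r_i})=\mathbf e_i$, $\chi(\gamma_{r_i})=0$ and, on each chain,
$$\chi(\beta_{u_t})=\mathbf e_{i_t},\quad \chi(\gamma_{u_t})=\sum_{l<t}\mathbf e_{i_l},\quad \chi(\beta_{v_t})=0,\quad \chi(\gamma_{v_t})=\sum_{l\le t}\mathbf e_{i_l}.$$
It vanishes on every mask vector, so
$$\chi(y)=Hx\bmod q. \tag{17}$$

**The counts reveal little else.** Write $(Hx)_i=s_i+q\kappa_i$, with $0\le s_i<q$ and $0\le\kappa_i\le k$. By (16),
$$y=\sum_is_i\beta_{r_i}+\sum_\iota(n_\iota+t_\iota)\mathbf m_\iota,$$
where $t_\iota=x_j$ on the chain of column $j$, and $t_\iota=-\kappa_i$ on the extended chain of $q\mathbf e_i$.

Suppose the links are swapped by independent fair coins. Shifting a Binomial$(R,\frac12)$ law by one changes it by at most $R^{-1/2}$ in total variation. Take $R=(100kK)^2$, where $K$ is the number of masks. Then, for every $x$, the law of $y$ is within $0.01$ of the law of
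$$\tilde y=\sum_is_i\beta_{r_i}+\sum_\iota n_\iota\mathbf m_\iota.$$
The vector $\tilde y$ can be sampled from $s=Hx\bmod q$ alone. The number $M$ of channels is polynomial in $d,k,q$, and is at least $10^4$.

**The rates.** Put $\delta=10^{-5}/M$, $c=M^2/\delta$ and $T=2\delta+M$.

(i) On $[0,\delta)$, the two channels of each link swap at rate $c$.

(ii) On $[\delta,2\delta)$, any two channels in the same pool swap at rate $c$.

(iii) All other rates, including all rates after time $2\delta$, are zero.

This model has polynomial size. Random transpositions of $m\ge2$ items, at rate $c$ per pair, have spectral gap $cm$ [7]. Each of the first two periods therefore ends within $\sqrt{M!}\,e^{-M^2}$ of its equilibrium. In the first, the links are swapped by fair coins. In the second, each pool is uniformly permuted.

Given the association path, the observations on $[0,2\delta]$ have relative entropy at most $4M\delta$ from pure noise. They are thus within $0.005$ of pure noise in total variation.

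**The reduction.** Given $s$, sample $\tilde y$, and stop if it gives a negative count. Arrange the resulting states uniformly within each pool. Let $\tilde Z$ be pure noise up to time $2\delta$, and generate it by (1) with these states afterwards. By the preceding estimates, for uniform $x$ the law of $(x,\tilde Z)$ is within $0.02$ of the law of $(x,Z)$ in the model. Run the filter on $\tilde Z$.

A final association $A$ determines a vector $x(A)$, by recording whether a designated target of each secret link has changed pool. Return $x(\hat A)$.

To bound the success probability, first run the filter on the true $Z$. Rounding the channel averages over $[2\delta,T]$ gives an estimate $\hat y(Z)$, which equals $y$ except with probability $2Me^{-M/8}<0.01$. By (17), the event
$$Hx(A)=\chi(\hat y(Z))\pmod q$$
has probability at least $0.99$ for $A=A_T$. By (2), it has probability at least $0.49$ for $A=\hat A$. Hence $Hx(\hat A)=Hx\pmod q$ with probability at least $0.48$. On $\tilde Z$ this probability is at least $0.46$, and it stays above $1/3$ when the Gaussian variables are simulated to finite precision. This proves (i).

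For (ii) we use the following result [1], [11]. Let $k=d^2$ and let $q$ be a sufficiently large polynomial in $d$. Suppose that, for uniform $H$, a nonzero $z\in\{-1,0,1\}^k$ with $Hz=0\pmod q$ can be found in polynomial time with probability bounded below. Then (ii) holds.

Draw $x$ uniformly and apply (i) to obtain $\hat x$. Since $Hx$ takes at most $q^d$ values, $\mathsf P(\hat x=x)\le q^d2^{-k}\to0$. So $z=\hat x-x$ is such a vector with probability at least $1/3-o(1)$. ∎

### F. Proof of Theorem 4

We reduce from three-dimensional matching. An instance is a family of triples in $U_1\times U_2\times U_3$, and the task is to select triples that cover each element exactly once. We may assume every element lies in some triple.

Give each triple a cell containing $k-1$ resident targets. For each element of $U_1\cup U_2$, add a target whose initial cell is uniform among the triples containing that element. Each triple's cell then holds $k-1+j$ targets, with $j\in\{0,1,2\}$.

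Keep the targets still for $3L$ scans. In these cells, use the likelihood $g$ for $2L$ scans. For the other $L$ scans, use the log-concave likelihood $l\mapsto(g(k-1)/g(k+1))^l$. The weights of $j=0,1,2$ are then proportional to $1,\varrho^L,1$, where
$$\varrho=\frac{g(k)^2}{g(k-1)g(k+1)}<1.$$

Next, each target moves uniformly to one of three cells private to its triple. Their likelihoods require exactly $k-1$ targets, at most one, and at most one, respectively. Finally, the occupant of the second private cell moves to a cell representing the triple's element of $U_3$, where exactly one target is required. These indicator likelihoods are log-concave. All unspecified likelihoods equal one, and all other targets stay in place.

Consider a history of positive weight in which no triple has $j=1$. Its triples with $j=2$ form a matching. Conversely, every matching yields such a history, with prior probability at least $2^{-b}$, where $b$ is polynomial in the instance size and independent of $L$.

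If a matching exists, the posterior probability that some triple has $j=1$ is at most $2^b\varrho^L$. This is below $1/4$ for a polynomial $L$. A sampler with error $1/4$ then finds a matching with probability at least $1/2$. Running it for its polynomial time bound and checking the output shows that NP = RP. ∎

## REFERENCES

[1] M. Ajtai. Generating hard instances of lattice problems. *Proc. STOC*, 1996.

[2] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *Proc. STOC*, 2019.

[3] N. Anari and S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. *Proc. STOC*, 2017.

[4] Y. Bar-Shalom and T. E. Fortmann. *Tracking and Data Association*. Academic Press, 1988.

[5] J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22:521–567, 2009.

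[6] P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.*, 192:821–891, 2020.

[7] P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 57:159–179, 1981.

[8] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Cryptography from anonymity. *Proc. FOCS*, 2006.

[9] A. Itai. Two-commodity flow. *J. ACM*, 25:596–611, 1978.

[10] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 51:671–697, 2004.

[11] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 37:267–302, 2007.

[12] S. Oh, S. Russell, and S. Sastry. Markov chain Monte Carlo data association for multi-target tracking. *IEEE Trans. Automat. Control*, 54:481–497, 2009.

[13] OpenAI. Preprint on approximate counting of common bases of two matroids, 2026. Cited from memory and unverified; no result of it is assumed here.

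[14] D. B. Reid. An algorithm for tracking multiple targets. *IEEE Trans. Automat. Control*, 24:843–854, 1979.

[15] D. Sheldon, T. Sun, A. Kumar, and T. G. Dietterich. Approximate inference in collective graphical models. *Proc. ICML*, 2013.

[16] D. Straszak and N. K. Vishnoi. Real stable polynomials and matroids: Optimization and counting. *Proc. STOC*, 2017.

[17] T. Yang, G. Huang, and P. G. Mehta. Joint probabilistic data association-feedback particle filter for multiple target tracking applications. *Proc. American Control Conference*, 2012; arXiv version, March 2013.

[18] T. Yang and P. G. Mehta. Probabilistic data association-feedback particle filter for multiple target tracking applications. arXiv:1404.4386, 2014.
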